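\documentclass[letterpaper]{IEEEtran}

\usepackage[cmex10]{amsmath}
\usepackage{amssymb}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]

\begin{document}

\title{An Elementary Approach to Corrected Erlang Bounds for Tandem Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Angrishi and Killat stated Erlang-type bounds on the end-to-end backlog and delay of $H$ nodes in series, in discrete time, with mutually independent i.i.d.\ arrival and service increments. We show that their theorem is false for every $H\ge 2$, so it has no proof at full strength. We then prove corrected versions by a short induction that uses no martingale theory. Assume that the decay rate is positive and finite. The stated bounds hold in full for $H=1$. For $H\ge2$ they hold beyond an explicit threshold that depends on the distributions, unless the arrivals and the service at some node after the first are deterministic with the same rate. For identically distributed servers, they hold without this threshold or exception once the shift $H-1$ in the formula is replaced by $10(H-1)$.
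\end{abstract}

\section{Introduction}
\IEEEPARstart{T}{ail} bounds for a single queue with independent increments are classical. Kingman obtained an exponential bound, first from a martingale \cite{kingman64} and later by induction on the queueing recursion \cite{kingman70}. Queues in series are harder, because the departures from a node generally do not have independent increments. Stochastic network calculus avoids describing these departures by convolving the service processes \cite{chang}. Moment generating functions and the union bound then give end-to-end estimates \cite{fidler}, whose prefactors typically diverge as the exponent approaches the decay rate $\theta^*$.

Angrishi and Killat \cite[Theorem III.1]{ak} proposed a bound with exponent exactly $\theta^*$: an Erlang tail, shifted by $H-1$, where $H$ is the number of nodes. Their argument uses maximal inequalities for demisubmartingales. Bouillard \cite[Section 4]{bouillard} pointed out that this argument is unsound and that its conclusion might be wrong. The closest earlier positive results are those of Ciucu and Mehri \cite{cm23,cm25}, for the related model in which individual jobs have i.i.d.\ service times. They obtain polynomial-exponential bounds by extending Kingman's method to an integral inequality with one variable for each queue. Their polynomial degrees take the number of bottlenecks into account, a refinement that we do not pursue.

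In this paper, we show that the statement in \cite{ak} itself fails for every $H\ge2$, even for strictly stable networks. We therefore cannot prove it as stated, and we prove two corrections instead, both for $0<\theta^*<\infty$. The first keeps the formula and raises the threshold from which it applies. It excludes only a critically loaded deterministic node after the first. The second, for identically distributed servers, multiplies the shift by ten. The method is Kingman's induction, used with polynomial-exponential functions as in \cite{cm23}. What keeps it short is that only one-dimensional tails are needed. One random-walk step lowers an Erlang tail of order $h$ by a multiple of the Erlang density of order $h-1$, and this gain pays for a union bound with the upstream nodes.

Section \ref{sec:model} fixes the model and recalls the statement of \cite{ak}. Section \ref{sec:bounds} contains the bounds, the counterexamples and all proofs. Section \ref{sec:conclusion} concludes.

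\section{Notation and Assumptions}
\label{sec:model}
We use the model of \cite{ak}. Times and delays take values in $\mathbb{N}_0$. In slot $t\ge1$, an amount $a(t)\ge0$ of data enters the network, and node $h\in\{1,\ldots,H\}$ offers service $s_h(t)\ge0$. These $H+1$ sequences are mutually independent and each is i.i.d.; $a$ and $s_h$ denote generic terms. Their sums over $(u,t]$ are $A(u,t)$ and $S_h(u,t)$. We put $A(t)=A(0,t)$, with $A(t)=0$ for $t\le0$.

With $D_0=A$, the cumulative departures $D_h$ from node $h$ satisfy $D_h\le D_{h-1}$ and
\begin{equation}
D_h(t)\ge\min_{0\le k\le t}\{D_{h-1}(k)+S_h(k,t)\}.
\label{server}
\end{equation}
Write $D=D_H$. The end-to-end backlog is $B(t)=A(t)-D(t)$ and the delay is $W(t)=\min\{d\in\mathbb{N}_0: A(t-d)\le D(t)\}$. Thus $W(t)>d$ means $D(t)<A(t-d)$.

Backlog and delay are largest when (\ref{server}) is an equality at every node, so we assume equality throughout. Then
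\begin{equation}
D_h(t)=\min\{D_h(t-1)+s_h(t),\,D_{h-1}(t)\}.
\label{drec}
\end{equation}
The total backlog $V_h=A-D_h$ of the first $h$ nodes starts at zero and, with $V_0\equiv0$, obeys
\begin{equation}
V_h(t)=\max\{V_h(t-1)+a(t)-s_h(t),\,V_{h-1}(t)\}.
\label{vrec}
\end{equation}

The effective bandwidth and effective capacities are
\[
\alpha(\theta)=\tfrac1\theta\log E[e^{\theta a}],\qquad
\beta_h(\theta)=-\tfrac1\theta\log E[e^{-\theta s_h}],
\]
and $\theta^*=\sup\{\theta>0:\alpha(\theta)\le\min_h\beta_h(\theta)\}$. We assume $0<\theta^*<\infty$. (If no $\theta$ qualifies, there is no bound to prove. If $\theta^*=\infty$, then $a\le s_h$ almost surely for every $h$, and $B=W=0$.) The condition on $\theta$ says that $E[e^{\theta(a-s_h)}]\le1$ for all $h$, so it also holds at $\theta^*$ by Fatou's lemma. We put $\gamma=\theta^*\alpha(\theta^*)\in(0,\infty)$.

For $h\ge1$ and $y\ge0$, the Erlang density and tail are
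\[
q_h(y)=\frac{y^{h-1}e^{-y}}{(h-1)!},\qquad
Q_h(y)=\int_y^\infty q_h=\sum_{k=1}^h q_k(y).
\]
For $y<0$ we set $q_h(y)=0$ and $Q_h(y)=1$. We also set $q_0\equiv0$ and $\psi=1-Q_2$. Thus $\psi(z)=\int_0^z ue^{-u}du$ for $z>0$, and $\psi(z)=0$ otherwise. Since $yq_k(y)=kq_{k+1}(y)$,
\begin{equation}
y\,Q_h(y)\le h\,Q_{h+1}(y)\qquad(y\ge0).
\label{raise}
\end{equation}

We call $\varepsilon$ an \emph{error function} of the network if
\begin{align}
P\{B(t)>x\}&\le\varepsilon(x),\label{backlog}\\
P\{W(t)>d\}&\le\varepsilon(\alpha(\theta^*)d)\label{delay}
\end{align}
for all $x\ge0$ and $t,d\in\mathbb{N}_0$. The theorem of \cite{ak} asserts that
\begin{equation}
\tilde\varepsilon(x)=
\begin{cases}
e^{-\theta^*x}&\text{if }H=1,\\
Q_{H+1}(\theta^*x-(H-1))&\text{if }H>1
\end{cases}
\label{claim}
\end{equation}
is always an error function. It is stated there for $\theta^*x\ge H-1$; below that level, (\ref{claim}) equals one.

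\section{Probabilistic Bounds on Backlog and Delay}
\label{sec:bounds}
We state the two corrected bounds first, followed by the result that makes a correction necessary. The assumptions of Section \ref{sec:model} are in force.

\begin{theorem}
\label{thm:general}
Suppose that $P\{s_h>a\}>0$ for $2\le h\le H$. Put $C=1$ if $H=1$, and otherwise
\[
\kappa=\min_{2\le h\le H}E[\psi(\theta^*(s_h-a))],\qquad
C=4+\frac4\kappa+\frac2\gamma .
\]
Then the backlog bound (\ref{backlog}) and the delay bound (\ref{delay}) hold with
\[
\varepsilon(x)=C^{H-1}Q_H(\theta^*x).
\]
For $H=1$ this is $\tilde\varepsilon(x)$. For $H>1$ it is at most $\tilde\varepsilon(x)$ whenever $\theta^*x\ge HC^{H-1}$.
\end{theorem}

The hypothesis excludes only a degenerate case. If $s_h\le a$ almost surely, then $E[e^{\theta^*(a-s_h)}]\le1$ forces $a=s_h$, and by independence both are the same constant.

\begin{theorem}
\label{thm:identical}
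If $s_1,\ldots,s_H$ have the same distribution, then (\ref{backlog}) and (\ref{delay}) hold with
\[
\varepsilon(x)=Q_H(\theta^*x-10(H-1)),
\]
and hence also with $Q_{H+1}$ in place of $Q_H$.
\end{theorem}

\begin{theorem}
\label{thm:false}
With $\varepsilon=\tilde\varepsilon$, both (\ref{backlog}) and (\ref{delay}) can fail.
\begin{enumerate}
\item Let $H\ge2$, $m\in\mathbb{N}_0$ and $p<1$. There is a network with $\alpha\equiv1$, $\theta^*=\log2$ and $E[s_h]>E[a]$ for all $h$, in which $P\{B(t)>m\}=P\{W(t)>m\}>p$ for all large $t$.
\item For every sufficiently large $H$, both bounds fail in some network with identically distributed servers.
\end{enumerate}
\end{theorem}

By part 1), for $H\ge2$ no error function that tends to zero can depend only on $H$, $\theta^*$ and $\alpha$.

The upper bounds rest on two lemmas. Call a random variable $Z$ \emph{$(K,h)$-bounded}, where $K\ge1$, if $P\{Z>y\}\le KQ_h(y)$ for all real $y$. This is automatic for $y<0$.

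\begin{lemma}
\label{lem:step}
If $E[e^\xi]\le1$, then for all $h\ge1$ and real $y$,
\begin{equation}
E[Q_h(y-\xi)]\le Q_h(y)-E[\psi(-\xi)]\,q_{h-1}(y).
\label{step}
\end{equation}
In particular, if $Z$ is $(K,h)$-bounded and independent of $\xi$, then $Z+\xi$ is $(K,h)$-bounded.
\end{lemma}
\textbf{\textit{Proof:}} For $y<0$ the right side is one, so let $y\ge0$. The function $p_h(v)=e^vq_h(v)$ is non-decreasing on $\mathbb{R}$. By the binomial theorem, $p_h(y+u)-p_h(y)\ge u\,p_{h-1}(y)$ for $u\ge0$. Hence, for $z$ of either sign,
\begin{align*}
&Q_h(y)-Q_h(y+z)-q_h(y)(1-e^{-z})\\
&\qquad=e^{-y}\int_0^z e^{-u}\bigl(p_h(y+u)-p_h(y)\bigr)\,du\\
&\qquad\ge q_{h-1}(y)\,\psi(z).
\end{align*}
Put $z=-\xi$, take expectations and use $E[1-e^\xi]\ge0$. The last assertion follows by conditioning on $\xi$. $\blacksquare$

\begin{lemma}
\label{lem:node}
Let $h\ge2$, $K\ge4^{h-2}$ and $0<\delta\le1$. Let $Z_0=U_0$ and $Z_n=\max\{Z_{n-1}+\xi_n,U_n\}$, where every $U_n$ is $(K,h-1)$-bounded. Suppose that $\xi_n$ is independent of $Z_{n-1}$, with $E[e^{\xi_n}]\le1$ and $E[\psi(-\xi_n)]\ge\delta$. Then every $Z_n$ is $(4K/\delta,h)$-bounded.
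\end{lemma}
\textbf{\textit{Proof:}} Put $K'=4K/\delta\ge4^{h-1}$. We use induction on $n$, the case $n=0$ being clear. Only levels $y$ with $K'Q_h(y)<1$ need attention. Such a $y$ is positive, and $Q_h(y)\ge e^{-y}$ gives $y>(h-1)\log4>\frac43(h-1)$. So $q_k(y)/q_{k+1}(y)=k/y\le\frac34$ for $1\le k<h$, and a geometric series gives $Q_{h-1}(y)\le4q_{h-1}(y)$. By the union bound and (\ref{step}),
\begin{align*}
P\{Z_n>y\}&\le K'E[Q_h(y-\xi_n)]+KQ_{h-1}(y)\\
&\le K'Q_h(y)-K'\delta\,q_{h-1}(y)+4Kq_{h-1}(y)\\
&=K'Q_h(y).\qquad\blacksquare
\end{align*}

Lemma \ref{lem:node} asks for no independence between $U_n$ and the other variables. This is why the dependence between nodes causes no difficulty.

In the next two proofs we multiply all amounts of data by $\theta^*$. This makes $\theta^*=1$, leaves $W$, $\kappa$ and $\gamma$ unchanged, and gives
\[
E[e^{a-\gamma}]=1,\qquad E[e^{\gamma-s_h}]\le1.
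\]

\textbf{\textit{Proof of Theorem \ref{thm:general}:}} \emph{Backlog.} Taking a maximum with zero does not change a tail at levels $y\ge0$. So (\ref{vrec}), Lemma \ref{lem:step} and induction on $t$ show that $V_1(t)$ is $(1,1)$-bounded. Applying Lemma \ref{lem:node} to (\ref{vrec}) for $h=2,\ldots,H$, with $\delta=\kappa$, shows that
\begin{equation}
V_h(t)\text{ is }\bigl((4/\kappa)^{h-1},h\bigr)\text{-bounded}.
\label{vbound}
\end{equation}
Since $B=V_H$, this proves (\ref{backlog}).

\emph{Delay.} We may assume $1\le d\le t$. By (\ref{drec}), $D_h(i)$ equals either $A(i)$ or $D_j(i-1)+s_j(i)$ for some $1\le j\le h$. Suppose that $D(t)<A(t-d)$, and trace this identity back from $D_H(t)$ through $d$ slots. All departure values met are below $A(t-d)$, so the first alternative never occurs. We obtain nodes $h_1\le\cdots\le h_d\le H$ with
\[
D(t)=D_{h_1}(t-d)+\sum_{i=1}^d s_{h_i}(t-d+i),
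\]
and therefore
\[
V_{h_1}(t-d)+\sum_{i=1}^d\bigl(\gamma-s_{h_i}(t-d+i)\bigr)>\gamma d.
\]
For a fixed sequence of nodes, the last sum is independent of $V_{h_1}(t-d)$, and its exponential has mean at most one. There are $N_j=\binom{d-1+j}{j}$ sequences with $h_1=H-j$. Thus (\ref{vbound}) and Lemma \ref{lem:step} give
\[
P\{W(t)>d\}\le\sum_{j=0}^{H-1}(4/\kappa)^{H-1-j}N_j\,Q_{H-j}(\gamma d).
\]
If $j>d$, then $N_j\le4^j$. If $j\le d$, then $N_j\le(2d)^j/j!$, and we apply (\ref{raise}) $j$ times. In both cases,
\[
N_j\,Q_{H-j}(\gamma d)\le\binom{H-1}{j}\Bigl(4+\frac2\gamma\Bigr)^jQ_H(\gamma d).
\]
The binomial theorem now gives (\ref{delay}).

Finally, if $y\ge HC^{H-1}$, then (\ref{raise}) yields
\[
C^{H-1}Q_H(y)\le Q_{H+1}(y)\le Q_{H+1}(y-(H-1)).\quad\blacksquare
\]

The constant $\kappa$ is small when little happens in one slot. For identical servers we remove it by applying Lemma \ref{lem:node} to blocks of slots. Inside a block we use the classical argument behind Ottaviani's inequality. Let $E_k,F_k$ be finitely many events, where $F_k$ is independent of the family $(E_j)_{j\le k}$ and $P(F_k)\ge\frac23$. Splitting according to the first $E_k$ that occurs gives
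\begin{equation}
P\Bigl(\bigcup_kE_k\Bigr)\le\frac32\,P\Bigl(\bigcup_k(E_k\cap F_k)\Bigr).
\label{ott}
\end{equation}

\textbf{\textit{Proof of Theorem \ref{thm:identical}:}} \emph{Backlog.} Here we allow the independent increments $a(i)$ to have different laws, provided that $E[e^{a(i)-\gamma}]\le1$. We claim that $V_h(t)$ is $(800^{h-1},h)$-bounded for all $t$. The case $h=1$ is proved as before. If $s_h\equiv\gamma$, then $D_h=D_1$ for all $h\ge1$ and the claim follows.

Otherwise, the random walks $Y_h(u,v)=\gamma(v-u)-S_h(u,v)$ have negative, possibly infinite, drift, because $z<e^z-1$ for $z\ne0$. By the law of large numbers there is a least $b\ge1$ with $P\{Y_h(0,b)<-1\}>\frac13$. It is the same for all $h$, and
\begin{equation}
P\{Y_h(u,v)\ge-1\}\ge\tfrac23\qquad(0\le v-u<b).
\label{short}
\end{equation}

Let $h\ge2$ and assume the claim for $h-1$, with $K=800^{h-2}$. For a time $T$, put $k_0=\max\{0,T-b+1\}$ and
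\[
U(T)=\max_{k_0\le k\le T}\{A(T)-D_{h-1}(k)-S_h(k,T)\}.
\]
Equality in (\ref{server}) gives $V_h(T)=U(T)$ for $T<b$. For $T\ge b$ it gives
\begin{equation}
V_h(T)=\max\{V_h(T-b)+\xi,\,U(T)\},
\label{block}
\end{equation}
where $\xi=Y_h(T-b,T)+\bigl(A(T-b,T)-\gamma b\bigr)$ is independent of $V_h(T-b)$ and $E[e^\xi]\le1$. Condition on $Y_h$ and apply (\ref{step}), for $Q_2=1-\psi$, to the arrival part of $\xi$. This shows that
\[
E[\psi(-\xi)]\ge E[\psi(-Y_h(0,b))]\ge\tfrac13\psi(1)=\tfrac13(1-2/e).
\]

To bound $U(T)$, consider for $k_0\le k\le T$ the events
\begin{align*}
E_k&=\{A(T)-D_{h-1}(k)-S_h(k,T)>y\},\\
F_k&=\{Y_{h-1}(k,T)\ge-1\},\\
E'_k&=\{V_{h-1}(T)+Y_h(k,T)>y-1\},\\
F'_k&=\{Y_h(k_0,k)\ge-1\}.
\end{align*}
We have $E_k\cap F_k\subseteq E'_k$, since $D_{h-1}(T)\le D_{h-1}(k)+S_{h-1}(k,T)$. The events $(E_j)_{j\le k}$ do not involve the service of node $h-1$ after time $k$, so they are independent of $F_k$. The events $(E'_j)_{j\ge k}$ do not involve the service of node $h$ up to time $k$, so they are independent of $F'_k$. By (\ref{short}) we may apply (\ref{ott}) twice, the second time with the order of $k$ reversed:
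\begin{align*}
P\{U(T)>y\}&\le\tfrac94P\{V_{h-1}(T)+Y_h(k_0,T)>y-2\}\\
&\le\tfrac94KQ_{h-1}(y-2)\le\tfrac94e^2KQ_{h-1}(y).
\end{align*}
The second step is Lemma \ref{lem:step}, as $V_{h-1}$ is independent of $S_h$. The third holds because $e^yQ_{h-1}(y)$ is non-decreasing.

Now apply Lemma \ref{lem:node} to (\ref{block}) along the times $T\equiv t\pmod b$. The constant $K$ is multiplied by $27e^2/(1-2/e)<800$, which proves the claim.

It remains to turn the prefactor into a shift. Put $n=H-1$. We may assume $y\ge10n$, since the asserted bound is one otherwise. The number $Q_H(y)$ is the probability that a unit-rate Poisson process has at most $n$ points in $[0,y]$. Splitting the interval gives $Q_H(y)\le Q_H(10n)\,Q_H(y-10n)$. Moreover,
\[
Q_H(10n)\le e^{-10n}10^n\sum_{k=0}^n\frac{n^k}{k!}\le(10e^{-9})^n\le800^{-n}.
\]
Hence $800^nQ_H(y)\le Q_H(y-10n)$, which proves (\ref{backlog}).

\emph{Delay.} Let $d\le t$, and replace $a(i)$ by the constant $\gamma$ for $i>t-d$. Primes refer to the modified network. Iterating (\ref{server}) gives $D(t)=\min_u\{A(u)+S_{net}(u,t)\}$, where $S_{net}\ge0$ depends only on the services. If $D(t)<A(t-d)$, the minimum is attained at some $u<t-d$. Then $D'(t)\le D(t)$, and so
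\[
B'(t)\ge A(t-d)+\gamma d-D(t)>\gamma d.
\]
The backlog bound for the modified network gives (\ref{delay}). $\blacksquare$

\textbf{\textit{Proof of Theorem \ref{thm:false}:}} In both parts we take $A(t)=t$. Then $\alpha\equiv1$, and $\{B(t)>m\}=\{W(t)>m\}$ for $m\in\mathbb{N}_0$.

1) Let $s_1$ be $0$ with probability $\frac13$ and $2$ with probability $\frac23$. Put $\ell=m+1$, fix an integer $n\ge1$, and let all other nodes have the constant rate $1+1/(n\ell)$. Every node has mean service greater than one. Only node 1 restricts $\theta$, through $\frac13e^\theta+\frac23e^{-\theta}\le1$, so $\theta^*=\log2$.

For $t\ge n\ell$, divide the last $n\ell$ slots into $n$ blocks of length $\ell$. If node 1 offers no service in one of these blocks, say $(k,k+\ell]$, then $D_1(k+\ell)\le k$ and
\[
D(t)\le D_2(t)\le k+\Bigl(1+\frac1{n\ell}\Bigr)(t-k-\ell)<t-m.
\]
Therefore
\begin{equation}
P\{B(t)>m\}\ge1-(1-3^{-\ell})^n.
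\label{lower}
\end{equation}
This tends to one as $n\to\infty$. In contrast, $\tilde\varepsilon(m)$ does not depend on $n$, and is less than one once $m\log2>H-1$.

2) We use one published result. For independent standard Brownian motions $w_1,\ldots,w_H$, let
\[
L_H=\max_{0=u_0\le\cdots\le u_H=1}\sum_{h=1}^H\bigl(w_h(u_h)-w_h(u_{h-1})\bigr)
\]
be the functional of Glynn and Whitt \cite{gw}. Then $H^{1/6}(L_H-2\sqrt H)$ converges in distribution to the GUE Tracy--Widom law \cite{bary,gtw,tw}. We need only the tightness of this sequence.

For $\eta>0$, let every $s_h$ be $0$ with probability $1/(1+e^\eta)$ and $2$ otherwise. Then $E[e^{\theta(1-s_h)}]=(e^\theta+e^{\eta-\theta})/(1+e^\eta)$, so $\theta^*=\eta$. The walks $X_h(u,v)=\eta(v-u-S_h(u,v))$ have steps $\pm\eta$ with mean $-\eta\tanh(\eta/2)$. Take $t=\lfloor4H/\eta^2\rfloor$. Iterating (\ref{server}) gives
\[
\eta B(t)\ge\max_{0=k_0\le\cdots\le k_H=t}\sum_{h=1}^HX_h(k_{h-1},k_h).
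\]
For fixed $H$ and $\eta\to0$, the functional central limit theorem shows that the processes $X_h(0,\lfloor ut\rfloor)$, $0\le u\le1$, converge jointly to $2\sqrt H\,w_h(u)-2Hu$. So the maximum converges in distribution to $M_H=2\sqrt H\,L_H-2H$.

Put $y=2H-\sqrt H$. Since $(M_H-2H)/H^{1/3}$ is tight, $P\{M_H>y\}\to1$ as $H\to\infty$. On the other hand, the central limit theorem gives
\[
Q_{H+1}(y-(H-1))=Q_{H+1}(H+1-\sqrt H)\to\Phi(1),
\]
where $\Phi$ is the standard normal distribution function and $\Phi(1)<0.85$. Fix any sufficiently large $H$, then take $\eta$ small and $m=\lfloor y/\eta\rfloor$. We obtain $P\{B(t)>m\}>0.9$ and $\tilde\varepsilon(m)<0.85$. $\blacksquare$

For a numerical instance of part 1), take $H=2$, $m=6$ and $n=3^7$. Then (\ref{lower}) exceeds $1-1/e>0.63$, while $\tilde\varepsilon(6)=Q_3(6\log2-1)<0.39$. If the later nodes have rate exactly one, (\ref{lower}) holds for every $n\le t/\ell$, so backlog and delay tend to infinity in probability. The hypothesis of Theorem \ref{thm:general} therefore cannot be dropped.

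The example also locates the error in \cite{ak}. The last of the four maximal inequalities that follow Lemma III.1 there would bound the probability of
\[
\max_{0\le v\le u\le t}\{u-v-S_1(v,u)\}>\sigma
\]
by $e\cdot2^{-\sigma}$, uniformly in $t$. But this maximum is at least the longest run of slots without service, which tends to infinity almost surely.

We close with the M/M/1 example of \cite{ak}. For Poisson increments with arrival rate $\lambda$ and common service rate $\mu>\lambda$, we have $\theta^*=\log(\mu/\lambda)$ and $\gamma=\mu-\lambda$. Theorem \ref{thm:identical} gives
\[
P\{W(t)>d\}\le Q_H\bigl((\mu-\lambda)d-10(H-1)\bigr).
\]
The classical steady-state sojourn time of the continuous-time tandem has tail $Q_H((\mu-\lambda)d)$. The bound is thus a translate of that curve, with the same decay rate and polynomial degree at every load. We have not tried to optimize the constants.

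\section{Conclusions}
\label{sec:conclusion}
The theorem of \cite{ak} is true for one node and false for every larger number of nodes. Under the assumptions of Section \ref{sec:model}, a one-step inequality for Erlang tails recovers its formula beyond an explicit distribution-dependent threshold, provided that $P\{s_h>a\}>0$ for $h\ge2$. For identically distributed servers, the same inequality gives the formula with shift $10(H-1)$, while the shift $H-1$ fails for large $H$. We do not know the smallest constant that can replace $10$.

\begin{thebibliography}{12}

\bibitem{kingman64}
J.~F.~C. Kingman, ``A martingale inequality in the theory of queues,'' \emph{Proc. Cambridge Philos. Soc.}, vol.~60, pp. 359--361, 1964.

\bibitem{kingman70}
J.~F.~C. Kingman, ``Inequalities in the theory of queues,'' \emph{J. Roy. Statist. Soc. Ser. B}, vol.~32, pp. 102--110, 1970.

\bibitem{chang}
C.-S. Chang, \emph{Performance Guarantees in Communication Networks}. Springer, 2000.

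\bibitem{fidler}
M.~Fidler, ``An end-to-end probabilistic network calculus with moment generating functions,'' in \emph{Proc. IEEE IWQoS}, 2006.

\bibitem{ak}
K.~Angrishi and U.~Killat, ``An approach using demisubmartingales for the stochastic analysis of networks,'' arXiv:1111.3063, 2011.

\bibitem{bouillard}
A.~Bouillard, ``Stochastic network calculus with localized application of martingales,'' arXiv:2211.05657, version of January 2024.

\bibitem{cm23}
F.~Ciucu and S.~Mehri, ``Poly-exp bounds in tandem queues,'' arXiv:2304.10162, 2023.

\bibitem{cm25}
F.~Ciucu and S.~Mehri, ``On the distribution of sojourn times in tandem queues,'' in \emph{Proc. ACM SIGMETRICS}, 2025.

\bibitem{gw}
P.~W. Glynn and W.~Whitt, ``Departures from many queues in series,'' \emph{Ann. Appl. Probab.}, vol.~1, pp. 546--572, 1991.

\bibitem{bary}
Yu.~Baryshnikov, ``GUEs and queues,'' \emph{Probab. Theory Related Fields}, vol.~119, pp. 256--274, 2001.

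\bibitem{gtw}
J.~Gravner, C.~A. Tracy, and H.~Widom, ``Limit theorems for height fluctuations in a class of discrete space and time growth models,'' \emph{J. Statist. Phys.}, vol.~102, pp. 1085--1132, 2001.

\bibitem{tw}
C.~A. Tracy and H.~Widom, ``Level-spacing distributions and the Airy kernel,'' \emph{Comm. Math. Phys.}, vol.~159, pp. 151--174, 1994.

\end{thebibliography}

\end{document}
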